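\documentclass[12pt]{article}
\usepackage[vmargin=1.18in,hmargin=1.1in]{geometry}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbb W}
\newcommand{\ind}{\mathbf 1}
\newcommand{\convd}{\overset d\rightarrow}
\newcommand{\WIPW}{\mathrm{WIPW}}

\title{A short proof of the weak limit theorem\\ for two-stage adaptive experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When pilot data determine how later subjects are assigned, estimators that pool the two stages need not be asymptotically normal. Niu and Ren found the weak limits of weighted inverse probability weighted (WIPW) statistics in this setting, allowing every signal strength and vanishing assignment probabilities. We give a short proof of their theorem. An exact identity expresses each inverse probability weighted term through three scores that are orthonormal at every assignment probability. By Lyapunov's theorem, the stagewise sums of these scores converge to a standard Gaussian vector in $\R^6$, whatever the selection rule. The continuous mapping theorem and Chebyshev's inequality then give all the limits at once. Separately, we show that the step-function condition in the original statement admits irregular rules for which the conclusion fails, and we determine exactly when it holds under that condition.
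\end{abstract}

\section{Introduction}

An adaptive experiment uses early outcomes to decide how to treat later subjects. The simplest version has a \emph{pilot stage}, run with fixed assignment probabilities, and a \emph{follow-up stage}, whose probabilities are computed from the pilot. If the treatments are hard to tell apart, the follow-up probabilities stay random in large samples. The pilot then contributes to a pooled estimator and also sets the scale of the remaining noise, so a normal approximation can fail.

\citet[Theorem~1]{NR} describe the resulting limits for WIPW estimators, their differences and their studentized differences. In this paper we derive that theorem from the classical central limit theorem (CLT) for independent variables. The obstacle is that the follow-up covariance is random and may depend discontinuously on the pilot. We remove it by a change of coordinates made before any limit is taken.

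\subsection{Relevant literature}

Two lines of work bear on the proof. They differ in whether the Gaussian approximation is allowed to depend on the past.

\emph{Sequential Gaussian limits} approximate each batch by a Gaussian vector whose covariance depends on earlier batches. \citet{HP} obtain such representations from limits of experiments. \citet{CN} use Stein's method to get an approximation that is uniform over assignment probabilities. \citet{CA} combine a conditional CLT with bounded-Lipschitz and continuous mapping arguments, as do \citet{NR}. More recently, \citet{SL} replace the uniform estimate of \citet{CN} by continuous convergence of transition kernels, which they deduce from a functional limit theorem. The results of \citet{CN}, \citet{CA} and \citet{SL} allow many arms and batches. They concern sums whose limiting variance is proportional to the assignment probability. For adaptively weighted statistics, an arm with vanishing probability still contributes noise of order one, so more is needed.

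\emph{Batchwise standardization} rescales each batch so that its limit does not depend on the past. \citet{ZJM} use this idea to construct asymptotically normal test statistics, and \citet{KR} extend their construction to unequal variances. The passage from a fixed conditional limit to asymptotic independence is also familiar in two-phase sampling \citep{CR}.

We use the idea of the second line to prove a theorem of the first. \citet{NR} also standardize each stage, but they use an inverse square root of its covariance matrix and carry that matrix through the approximation. Our standardization is explicit. It comes from splitting an inverse probability weighted term into an outcome residual and an assignment residual, the split that underlies augmented estimators \citep{RRZ}. These ingredients are known. What we add is the observation that together they reduce the theorem to a CLT in which the selection rule plays no part.

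\subsection{Our contributions}

\begin{enumerate}
\item \textbf{An elementary proof.} One argument covers both weighting schemes, both scalings, zero, weak and strong signals, unequal stage sizes, and the whole clipping range $Nl_N\to\infty$. It uses no quantitative normal approximation, functional limit theorem, martingale CLT, almost sure representation or matrix square root.
\item \textbf{The exact scope of the step-function case.} The original proof tacitly assumes that the limiting interim statistic avoids the jumps of the sampling function. Theorem~\ref{thm:main} covers all such designs. Proposition~\ref{prop:step} gives a necessary and sufficient condition for the remaining step functions, and an example in which it fails. Together they prove the original statement in every case in which it is true.
\end{enumerate}

\subsection{Organization of the paper}

Section~\ref{sec:setup} defines the experiment and the statistics. Section~\ref{sec:results} states the results and compares them with the original, and Section~\ref{sec:discussion} discusses their limitations. The complete proof of the theorem is in Appendix~\ref{sec:proof}. Appendix~\ref{sec:proof-step} treats irregular step functions.

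\section{Data generating procedure and test statistics}\label{sec:setup}

\subsection{The two-stage experiment}

Stage $t\in\{1,2\}$ has $N_t=q_tN$ subjects, where $q_1,q_2>0$ are fixed and sum to one. There are two treatments $s\in\{0,1\}$. The law of the potential outcomes $(Y_N(0),Y_N(1))$ may vary with $N$. Write
\[
\mu_N(s)\equiv\E[Y_N(s)],\qquad \sigma_N^2(s)\equiv\mathrm{Var}[Y_N(s)],\qquad c_N\equiv\sqrt N\,(\mu_N(0)-\mu_N(1)).
\]
Let $\mathcal H_0$ be the trivial $\sigma$-algebra and let $\mathcal H_1$ be generated by the pilot data. Given $\mathcal H_{t-1}$, the subjects of stage $t$ are i.i.d. Subject $u$ has potential outcomes with the above law and, independently of them, an assignment $A_u^{(t)}$ that equals $s$ with probability $H_N^{(t)}(s)$. We observe the potential outcome $Y_u^{(t)}$ of the assigned treatment and form
\[
\hat\Lambda_u^{(t)}(s)\equiv\frac{\ind(A_u^{(t)}=s)\,Y_u^{(t)}}{H_N^{(t)}(s)}.
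\]
The assignment probabilities are chosen as follows.
\begin{enumerate}
\item \textbf{Pilot stage.} Here $H_N^{(1)}(s)=e(s)$ for constants with $e(0)+e(1)=1$. The interim statistic is
\[
D_N\equiv N_1^{-1/2}\sum_{u=1}^{N_1}\big(\hat\Lambda_u^{(1)}(0)-\hat\Lambda_u^{(1)}(1)\big).
\]
\item \textbf{Follow-up stage.} Let $\bar\R\equiv[-\infty,\infty)$. Take Borel sampling functions $e(s,\cdot):\bar\R\to[0,1]$ with $e(0,x)+e(1,x)=1$, and a clipping rate $l_N\in(0,1/2)$. Then
\begin{equation}\label{eq:clip}
H_N^{(2)}(s)\equiv\kappa_{l_N}\big(e(s,D_N)\big),\qquad\kappa_l(x)\equiv\min\{1-l,\max\{l,x\}\}.
\end{equation}
\end{enumerate}

\subsection{Weighted IPW statistics}

For $m=0$ (\emph{constant weighting}) or $m=1/2$ (\emph{adaptive weighting}), the stage weights, the estimator and its variance estimate are
\begin{gather*}
\omega_N^{(t)}(s)\equiv\frac{q_tH_N^{(t)}(s)^m}{\sum_{r=1}^2q_rH_N^{(r)}(s)^m},\qquad
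\WIPW(s)\equiv\sum_{t=1}^2\frac{\omega_N^{(t)}(s)}{N_t}\sum_{u=1}^{N_t}\hat\Lambda_u^{(t)}(s),\\
\hat V_N(s)\equiv\sum_{t=1}^2\frac{\omega_N^{(t)}(s)^2}{N_t^2}\sum_{u=1}^{N_t}\big(\hat\Lambda_u^{(t)}(s)-\WIPW(s)\big)^2.
\end{gather*}
With $\hat S_N\equiv(N\hat V_N(0)+N\hat V_N(1))^{1/2}$, the unnormalized and normalized test statistics are
\[
T_N\equiv\WIPW(0)-\WIPW(1),\qquad W_N\equiv\sqrt N\,T_N/\hat S_N.
\]
Ratios with denominator $\hat S_N$ may be defined arbitrarily when $\hat S_N=0$, an event whose probability will tend to zero.

\section{Theoretical results}\label{sec:results}

\subsection{The weak limit theorem}

\begin{assumption}[Moment conditions]\label{as:moment}
For each $s$, we have $\sup_N\E[Y_N^4(s)]<\infty$ and $\inf_N\sigma_N(s)>0$, and the limits $\mu(s)\equiv\lim\mu_N(s)$ and $\sigma(s)\equiv\lim\sigma_N(s)$ exist. Also $c_N\to c\in[-\infty,0]$.
\end{assumption}

\begin{assumption}[Sampling designs]\label{as:design}
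We have $0<e(0)<1$, and $e(0,\cdot)$ is continuous at $-\infty$ and at Lebesgue-almost every real point.
\end{assumption}

\begin{assumption}[Constant weighting]\label{as:constant}
We have $m=0$, and $l_N\in(0,1/2)$ does not depend on $N$.
\end{assumption}

\begin{assumption}[Adaptive weighting]\label{as:adaptive}
We have $m=1/2$, $l_N\to0$ and $Nl_N\to\infty$.
\end{assumption}

\paragraph{Form of the limits.}
Let $l\equiv\lim l_N$. Given probabilities $H^{(t)}(0),H^{(t)}(1)$, put
\begin{equation}\label{eq:V}
V^{(t)}(s)\equiv\sigma^2(s)+\big(1-H^{(t)}(s)\big)\mu^2(s),
\end{equation}
and let $\Sigma^{(t)}$ be the symmetric $2\times2$ matrix with unit diagonal and off-diagonal entry
\[
-\mu(0)\mu(1)\left(\frac{H^{(t)}(0)H^{(t)}(1)}{V^{(t)}(0)V^{(t)}(1)}\right)^{1/2}.
\]
Start with $H^{(1)}(s)\equiv e(s)$ and draw $G^{(1)}\sim N(0,\Sigma^{(1)})$. Set
\[
D\equiv\sum_{s=0}^1(-1)^s\,G^{(1)}(s)\sqrt{V^{(1)}(s)/e(s)}+\sqrt{q_1}\,c,\qquad H^{(2)}(s)\equiv\kappa_l\big(e(s,D)\big),
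\]
and draw $G^{(2)}\mid G^{(1)}\sim N(0,\Sigma^{(2)})$. The limiting weights are $\bar w^{(t)}(s)\equiv b^{(t)}(s)\sqrt{V^{(t)}(s)}$, where
\begin{equation}\label{eq:b}
b^{(t)}(s)\equiv
\begin{cases}
\sqrt{q_t/H^{(t)}(s)}&\text{if }m=0,\\[4pt]
\sqrt{q_t}\,\big/\big(q_1\sqrt{H^{(1)}(s)}+q_2\sqrt{H^{(2)}(s)}\big)&\text{if }m=1/2.
\end{cases}
\end{equation}
Finally, define
\[
\bar\W(s)\equiv\sum_{t=1}^2\bar w^{(t)}(s)\,G^{(t)}(s),\qquad S\equiv\Big(\sum_{s=0}^1\sum_{t=1}^2\bar w^{(t)}(s)^2\Big)^{1/2}.
\]
All the weights are positive, so $S>0$.

\begin{theorem}[Weak convergence; \citealp{NR}]\label{thm:main}
Under Assumptions~\ref{as:moment} and~\ref{as:design}, and either Assumption~\ref{as:constant} or Assumption~\ref{as:adaptive}, the following limits hold jointly:
\begin{gather*}
\sqrt N\big(\WIPW(s)-\mu_N(s)\big)\convd\bar\W(s)\quad\text{for }s\in\{0,1\},\\
\sqrt N\,T_N-c_N\convd\bar\W(0)-\bar\W(1),\qquad
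W_N-\frac{c_N}{\hat S_N}\convd\frac{\bar\W(0)-\bar\W(1)}{S}.
\end{gather*}
\end{theorem}

\noindent The proof is in Appendix~\ref{sec:proof}.

\subsection{Remarks on the statement and the proof}

\begin{remark}[The original sampling conditions]\label{rmk:design}
Assumptions~\ref{as:moment}, \ref{as:constant} and~\ref{as:adaptive} are those of \citet{NR}. They allow two kinds of sampling function. The first kind is Lipschitz on $\bar\R$, which in their proof includes continuity at $-\infty$. Such functions satisfy Assumption~\ref{as:design}.

The second kind is a step function of $g(x)$, where $g:\bar\R\to\bar\R$ is continuous and $g(-\infty)=-\infty$. Its cells are $[-\infty,m_1]$ and finitely many disjoint open sets with union $(m_1,\infty)$. By connectedness, only one of the open cells is nonempty. Hence, for some $\pi_0,\pi_1\in[0,1]$,
\begin{equation}\label{eq:step}
e(0,x)=\pi_1\ind(x\in F)+\pi_0\ind(x\notin F),\qquad F\equiv\{x\in\bar\R:g(x)\le m_1\}.
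\end{equation}
The set $F$ is closed and contains a neighborhood of $-\infty$, so Assumption~\ref{as:design} holds whenever $\partial F$ is Lebesgue-null. For finite $c$, the original proof (in the lemma on convergence of the sampling function) asserts that $g(D)$ has no atom at $m_1$. That assertion makes $\partial F\subset\{g=m_1\}$ null, but it does not follow from continuity of $g$. Section~\ref{sec:step} settles the remaining cases.
\end{remark}

\begin{remark}[Conventions]
Where the displayed formulas of \citet{NR} disagree with one another, we follow the versions used in their proofs. Thus $W_N$ includes the factor $\sqrt N$, the probabilities $H^{(2)}(s)$ are clipped on both sides, and the adaptive weights are those of their Appendix~S1. Their appendix takes $q_1=1/2$, so the drift $\sqrt{q_1}\,c$ appears there as $c/\sqrt2$. Our $G^{(t)}$ is their $A^{(t)}$.
\end{remark}

\begin{remark}[Where the simplification comes from]
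The original proof establishes convergence of a $24$-dimensional vector that contains the selected probabilities and the square roots of both covariance matrices. This requires eigenvalue and perturbation bounds, a conditional normal approximation with an explicit error, a four-term comparison, and Skorokhod's representation. With three scores in place of two, the covariance is exactly the identity. The Gaussian limit is then the same at every assignment probability, so uniformity follows from the ordinary CLT. We never compare conditional laws with a limit that depends on the pilot, which is the central step of the sequential approach. The selection rule enters only afterwards, as part of a fixed map.
\end{remark}

\subsection{Step functions with irregular boundaries}\label{sec:step}

The next result places no restriction on $\partial F$. It is not used in the proof of Theorem~\ref{thm:main}.

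\begin{proposition}[Exact condition for step functions]\label{prop:step}
Suppose that $0<e(0)<1$, that the sampling function has the form~\eqref{eq:step}, and that Assumption~\ref{as:moment} and one of Assumptions~\ref{as:constant} and~\ref{as:adaptive} hold.
\begin{enumerate}
\item The conclusion of Theorem~\ref{thm:main} holds if and only if $\kappa_l(\pi_0)=\kappa_l(\pi_1)$ or $\P[D_N\in F]\to\P[D\in F]$. Otherwise even the limit for $\WIPW(0)$ fails.
\item Under either weighting scheme, there is an example in which both conditions fail.
\end{enumerate}
\end{proposition}

\noindent The proof is in Appendix~\ref{sec:proof-step}.

\section{Conclusion and discussion}\label{sec:discussion}

The errors of the WIPW estimators are explicit functions of six sums that are asymptotically independent standard normals. All the non-normality comes from the function, through the follow-up probabilities. The argument has two limitations.
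\begin{itemize}
\item \textbf{Rates.} The proof is qualitative. It does not address the separate bounded-Lipschitz rates in Theorem~2 of \citet{NR}, which are stated under stronger assumptions.
\item \textbf{Dropped arms.} The scores are asymptotically normal because $Nl_N\to\infty$. Like the original theorem, the proof excludes designs that remove an arm altogether.
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Billingsley(1995)]{B95}
Billingsley, P. (1995). \emph{Probability and Measure}, 3rd ed. Wiley.

\bibitem[Billingsley(1999)]{B99}
Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.

\bibitem[Che and Namkoong(2023)]{CN}
Che, E. and Namkoong, H. (2023). Adaptive experimentation at scale: A computational framework for flexible batches. arXiv:2303.11582.

\bibitem[Chen and Andrews(2023)]{CA}
Chen, J. and Andrews, I. (2023). Optimal conditional inference in adaptive experiments. arXiv:2309.12162.

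\bibitem[Chen and Rao(2007)]{CR}
Chen, J. and Rao, J. N. K. (2007). Asymptotic normality under two-phase sampling designs. \emph{Statistica Sinica} 17, 1047--1064.

\bibitem[Hirano and Porter(2023)]{HP}
Hirano, K. and Porter, J. R. (2023). Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117.

\bibitem[Kemper and Rostam-Afschar(2025)]{KR}
Kemper, J. and Rostam-Afschar, D. (2025). Inference for batched adaptive experiments. arXiv:2512.10156.

\bibitem[Niu and Ren(2025)]{NR}
Niu, Z. and Ren, Z. (2025). Assumption-lean weak limits and tests for two-stage adaptive experiments. arXiv:2505.10747. Numbering refers to the version of April 2026.

\bibitem[Robins et~al.(1994)]{RRZ}
Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} 89, 846--866.

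\bibitem[Shi and Li(2026)]{SL}
Shi, B. and Li, B. (2026). RHOPE: LLM-augmented adaptive experimental design with complex contextual information. arXiv:2611.33767.

\bibitem[Zhang et~al.(2020)]{ZJM}
Zhang, K. W., Janson, L. and Murphy, S. A. (2020). Inference for batched bandits. \emph{Advances in Neural Information Processing Systems} 33, 9818--9829.

\end{thebibliography}

\newpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{E\arabic{equation}}
\setcounter{equation}{0}

\begin{center}
\Large\bfseries Appendix: Proofs
\end{center}

\paragraph{Notation and standard facts.}
The letter $C$ denotes constants that do not depend on $N$ or on the data. Besides Chebyshev's inequality, Slutsky's lemma and L\'evy's continuity theorem, we use two textbook results.
\begin{itemize}
\item \emph{Lyapunov's CLT} \citep[Theorems~27.3 and~29.4]{B95}. Suppose that each row of a triangular array consists of $n$ i.i.d.\ vectors $\zeta_u\in\R^d$ with mean zero and identity covariance, and that $\E\|\zeta_1\|^4/n\to0$. Then $n^{-1/2}\sum_u\zeta_u\convd N(0,\mathrm I_d)$.
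\item \emph{The continuous mapping theorem} \citep[Theorem~2.7]{B99}. If $\zeta_N\convd\zeta$ and the Borel map $f$ is almost surely continuous at $\zeta$, then $f(\zeta_N)\convd f(\zeta)$.
\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Put $U_N(s)\equiv\sqrt N(\WIPW(s)-\mu_N(s))$. Since $\sqrt N\,T_N-c_N=U_N(0)-U_N(1)$ and $S>0$, it is enough to show that
\begin{equation}\label{eq:goal}
\big(U_N(0),U_N(1),\hat S_N^2\big)\convd\big(\bar\W(0),\bar\W(1),S^2\big).
\end{equation}
Step~1 proves a CLT for six score sums. Step~2 writes $U_N$ as a function of them, and Step~3 deals with $\hat S_N$. Note that $Nl_N\to\infty$ under either weighting scheme.

\subsection{Step 1: a CLT for orthonormal scores}

Fix subject $u$ of stage $t$ and condition on $\mathcal H_{t-1}$. Abbreviate $p_s=H_N^{(t)}(s)$ and $a_s=\ind(A_u^{(t)}=s)$. Define $\xi_u^{(t)}=(\xi_0,\xi_1,\xi_2)$ by
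\[
\xi_s\equiv\frac{a_s\,(Y_u^{(t)}-\mu_N(s))}{\sigma_N(s)\sqrt{p_s}}\quad(s=0,1),\qquad
\xi_2\equiv\frac{a_0-p_0}{\sqrt{p_0p_1}}.
\]
Because $a_s-p_s=(-1)^s(a_0-p_0)$, we have the identity
\begin{equation}\label{eq:key}
\eta_u^{(t)}(s)\equiv\sqrt{p_s}\,\big(\hat\Lambda_u^{(t)}(s)-\mu_N(s)\big)
=\sigma_N(s)\,\xi_s+(-1)^s\mu_N(s)\sqrt{1-p_s}\;\xi_2.
\end{equation}
Each score has mean zero and variance one. The scores are also uncorrelated: $\xi_0\xi_1=0$, and $\xi_0,\xi_1$ have mean zero given the assignment, which determines $\xi_2$. Assumption~\ref{as:moment} gives $\E[\xi_s^4\mid\mathcal H_{t-1}]\le C/p_s$ for $s=0,1$, and $\xi_2^4\le\xi_2^2/(p_0p_1)$. In both stages, therefore,
\begin{equation}\label{eq:fourth}
\E\big[\|\xi_u^{(t)}\|^4\mid\mathcal H_{t-1}\big]\le C/l_N=o(N).
\end{equation}
Let $Z_N^{(t)}\equiv N_t^{-1/2}\sum_u\xi_u^{(t)}$. We claim that
\begin{equation}\label{eq:clt}
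Z_N\equiv(Z_N^{(1)},Z_N^{(2)})\convd Z\equiv(Z^{(1)},Z^{(2)})\sim N(0,\mathrm I_6).
\end{equation}

Lyapunov's CLT gives $Z_N^{(1)}\convd N(0,\mathrm I_3)$. Fix $\lambda,\theta\in\R^3$. Let $\varphi_N(p)$ be the characteristic function of $Z_N^{(2)}$ at $\theta$ when the follow-up stage is run with a nonrandom probability $p_0=p\in[l_N,1-l_N]$. The moment calculations above hold for all such $p$. So Lyapunov's CLT gives $\varphi_N(p_N)\to e^{-\|\theta\|^2/2}$ for \emph{every} sequence $p_N\in[l_N,1-l_N]$. Choosing $p_N$ to attain the following supremum to within $1/N$, we get
\[
\varepsilon_N\equiv\sup_{l_N\le p\le1-l_N}\big|\varphi_N(p)-e^{-\|\theta\|^2/2}\big|\to0.
\]
In the adaptive experiment, $\E[e^{i\theta\cdot Z_N^{(2)}}\mid\mathcal H_1]=\varphi_N(H_N^{(2)}(0))$. Hence
\begin{equation}\label{eq:factor}
\Big|\E\big[e^{i\lambda\cdot Z_N^{(1)}+i\theta\cdot Z_N^{(2)}}\big]-e^{-\|\theta\|^2/2}\,\E\big[e^{i\lambda\cdot Z_N^{(1)}}\big]\Big|\le\varepsilon_N,
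\end{equation}
and L\'evy's theorem yields~\eqref{eq:clt}.

\subsection{Step 2: continuous mapping}

Let $X_N^{(t)}(s)\equiv N_t^{-1/2}\sum_u\eta_u^{(t)}(s)$. Define $V_N^{(t)}(s)$ and $b_N^{(t)}(s)$ by~\eqref{eq:V} and~\eqref{eq:b}, with $\mu_N,\sigma_N,H_N^{(t)}$ in place of $\mu,\sigma,H^{(t)}$. For both values of $m$, we have $b_N^{(t)}(s)=\omega_N^{(t)}(s)/(q_tH_N^{(t)}(s))^{1/2}$. Summing~\eqref{eq:key} and substituting in the definitions gives
\begin{equation}\label{eq:map}
\begin{gathered}
X_N^{(t)}(s)=\sigma_N(s)\,Z_{N,s}^{(t)}+(-1)^s\mu_N(s)\sqrt{1-H_N^{(t)}(s)}\;Z_{N,2}^{(t)},\\
D_N=\sum_{s=0}^1(-1)^s\frac{X_N^{(1)}(s)}{\sqrt{e(s)}}+\sqrt{q_1}\,c_N,\qquad
U_N(s)=\sum_{t=1}^2b_N^{(t)}(s)\,X_N^{(t)}(s).
\end{gathered}
\end{equation}
Together with~\eqref{eq:clip}, these formulas compute in turn
\begin{equation}\label{eq:list}
X_N^{(1)},\quad D_N,\quad H_N^{(2)},\quad X_N^{(2)},\quad b_N,\quad V_N,\quad U_N
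\end{equation}
as one fixed function of $(Z_N,\mu_N,\sigma_N,c_N,l_N)$. By~\eqref{eq:clt}, this argument converges weakly to $(Z,\mu,\sigma,c,l)$, where $c$ lies in $\bar\R$. Denote the values of the function at the limit by dropping the index $N$.

The function is almost surely continuous at the limit. Indeed, the denominators in~\eqref{eq:b} stay away from zero, because $l>0$ when $m=0$ and because $q_1\sqrt{e(s)}>0$ when $m=1/2$. The only other possible source of discontinuity is $e(0,\cdot)$. If $c=-\infty$, then $D=-\infty$. Otherwise $D$ is Gaussian with variance at least $\sigma^2(0)/e(0)>0$. In both cases Assumption~\ref{as:design} makes $D$ almost surely a continuity point of $e(0,\cdot)$. Hence the variables in~\eqref{eq:list} converge jointly.

It remains to identify the limit. The probabilities $H^{(2)}$ are a function of $X^{(1)}$, which is independent of $Z^{(2)}$. By the first line of~\eqref{eq:map}, both $X^{(1)}$ and $X^{(2)}\mid X^{(1)}$ are therefore centered Gaussian, with variances $V^{(t)}(s)$ and covariance $-\mu(0)\mu(1)(H^{(t)}(0)H^{(t)}(1))^{1/2}$. Thus $G^{(t)}(s)=X^{(t)}(s)/\sqrt{V^{(t)}(s)}$ realizes the construction of Section~\ref{sec:results}, with $U(s)=\bar\W(s)$. Consequently
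\begin{equation}\label{eq:oracle}
\Big(U_N(0),\,U_N(1),\,\sum_{s,t}b_N^{(t)}(s)^2\,V_N^{(t)}(s)\Big)\convd\big(\bar\W(0),\bar\W(1),S^2\big).
\end{equation}

\subsection{Step 3: the variance estimator}

With $\delta_N^{(t)}(s)\equiv U_N(s)(H_N^{(t)}(s)/N)^{1/2}$, the definition of $\hat S_N$ reads
\[
\hat S_N^2=\sum_{s,t}b_N^{(t)}(s)^2\,\frac1{N_t}\sum_{u=1}^{N_t}\big(\eta_u^{(t)}(s)-\delta_N^{(t)}(s)\big)^2.
\]
Fix $s,t$ and suppress them. The inner average equals
\[
\frac1{N_t}\sum_u\eta_u^2-\frac{2\delta_NX_N}{\sqrt{N_t}}+\delta_N^2.
\]
The last two terms are $O_p(1/N)$, since $U_N$ and $X_N$ are tight by Step~2. Given $\mathcal H_{t-1}$, the first term has mean $V_N$ and variance at most $C/(Nl_N)\to0$, by~\eqref{eq:key} and~\eqref{eq:fourth}. By Chebyshev's inequality it equals $V_N+o_p(1)$. As $b_N$ is bounded, $\hat S_N^2$ differs from the third coordinate in~\eqref{eq:oracle} by $o_p(1)$. Slutsky's lemma gives~\eqref{eq:goal}. \qed

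\section{Proof of Proposition~\ref{prop:step}}\label{sec:proof-step}

Put $J_N\equiv\ind(D_N\in F)$ and $h_j\equiv\kappa_l(\pi_j)$.

\paragraph{Subsequential limits.}
By tightness, every subsequence has a further subsequence along which $(Z_N^{(1)},J_N)\convd(Z^{(1)},J)$ for some $J\in\{0,1\}$. The bound~\eqref{eq:factor} remains true when the $\mathcal H_1$-measurable factor $e^{i\tau J_N}$ is inserted in both expectations. So $(Z_N,J_N)\convd(Z,J)$, with $Z^{(2)}$ independent of $(Z^{(1)},J)$.

The probability $H_N^{(2)}(0)=\kappa_{l_N}(\pi_{J_N})$ is a continuous function of $(l_N,J_N)$. Steps~2 and~3 therefore show that $(U_N(0),U_N(1),\hat S_N^2)$ converges along this subsequence. Its limit is given by the formulas of Step~2 with $H^{(2)}(0)=h_J$. The limit claimed in Theorem~\ref{thm:main} is given by the same formulas with $J^*\equiv\ind(D\in F)$ in place of $J$.

The pair $(D_N,J_N)$ lies in the closed set $(\bar\R\times\{0\})\cup(F\times\{1\})$. By the portmanteau theorem, so does $(D,J)$ almost surely. That is, $J\le J^*$.

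\paragraph{Sufficiency.}
If $h_0=h_1$, then $h_J=h_{J^*}$. If $\P[D_N\in F]\to\P[D\in F]$, then $\E[J]=\E[J^*]$, and so $J=J^*$ almost surely. In either case every subsequential limit is the claimed one, which proves~\eqref{eq:goal}.

\paragraph{Necessity.}
Suppose that both conditions fail. Choose the subsequence so that $\E[J]\ne\E[J^*]$. Then the event $\{J=0,\,J^*=1\}$ has positive probability, and $J=J^*$ almost surely outside it. For either choice of $H^{(2)}(0)$,
\[
\E\big[U(0)^2\mid Z^{(1)},J\big]=b^{(1)}(0)^2\,X^{(1)}(0)^2+b^{(2)}(0)^2\,V^{(2)}(0).
\]
The right side is integrable. It is strictly decreasing in $H^{(2)}(0)$, because $b^{(2)}(0)$ is positive and strictly decreasing while $b^{(1)}(0)$ and $V^{(2)}(0)$ are positive and nonincreasing. Since $h_0\ne h_1$, the subsequential limit of $U_N(0)$ and $\bar\W(0)$ have different second moments. Hence $U_N(0)$ does not converge weakly to $\bar\W(0)$.

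\paragraph{An example.}
Let $e(0)=1/2$, and let each potential outcome equal $\pm1$ with equal probabilities. Then Assumption~\ref{as:moment} holds with $c=0$, and $D_N\convd D\sim N(0,4)$. Each $D_N$ takes finitely many values. We can therefore cover the positive values of all the $D_N$ by an open set $O\subset(0,\infty)$ with $\P[D\in O]<1/4$. Take
\[
g(x)=\min\{x,0\}+\mathrm{dist}(x,\R\setminus O),\qquad g(-\infty)=-\infty,
\]
with $m_1=0$, $\pi_1=0$ and $\pi_0=1$. The function $g$ is continuous, $F=\bar\R\setminus O$, and $h_1=l\ne1-l=h_0$. Finally,
\[
\P[D_N\in F]=\P[D_N\le0]\to\tfrac12,\qquad\text{whereas}\qquad\P[D\in F]>\tfrac34.
\]
Both conditions fail. \qed

\end{document}
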